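# MultiZenoTravel: the Number of Landings Needed to Approach the Pareto Front

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MultiZenoTravel benchmark obtains its reference Pareto fronts by enumerating plans with $O(t)$ landings, where $t$ is the number of passengers. We study how many landings are needed to come within a factor $1+\varepsilon$ of the makespan of a Pareto-optimal plan without exceeding its cost.

First, we construct non-symmetric instances on a line, with three passengers for every two planes, that need $\Omega(t/\varepsilon)$ landings. Second, we prove that with $p$ planes, $16pt/\varepsilon$ landings in central cities suffice in every metric clique instance, whatever the number of cities. Finally, we prove that $t/\varepsilon+O(1)$ plane changes suffice on any fixed metric clique with integer flying times when $t/p$ is bounded.

At the three-to-two ratio, the worst case is therefore $\Theta(1/\varepsilon)$ landings per passenger, both for a fixed fleet and for a fleet that grows on a fixed network. Outside these two regimes, our bounds differ by a factor of order $p$.

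## 1 Introduction

A planner is easiest to evaluate on instances whose optimum is known. With several objectives the optimum is a Pareto front, and the MultiZenoTravel benchmark was designed to supply one. In this problem, $p$ single-seat planes carry $t$ passengers from a city $C_I$ to a city $C_G$ through $n$ central cities, each of which charges for every landing. The objectives are the makespan and the total charge.

A passenger may be left in a city and collected later. Such plane changes let the planes share the return trips evenly, but they make plans longer and harder to enumerate. If the number of landings needed were bounded by a function of $t$ and $p$, the front could be found by listing the short plans. We show that no such bound exists, and we study the rate at which longer plans approach the front.

### 1.1 Previous Works

The benchmark was introduced in [SSV06] and developed in [KSV+13], with three passengers for every two planes. Quemy and Schoenauer [QS15] computed fronts under an assumption that makes flights between central cities useless.

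Quemy, Schoenauer and Dreo [QSD23] replace that assumption by the triangular inequality. They cut the routes into *patterns*, which are trips between consecutive visits to $C_I$ or $C_G$. Their Proposition I states that, in symmetric instances, Pareto-optimal plans have $2t-p$ patterns with one central landing each. For non-symmetric instances they allow one exception, the $B\bar A\bar B$ situation, in which a pattern has two central landings. Their solver, ZenoSolver, enumerates these plans.

Limits on preemption have a long history in scheduling. On $p$ identical machines, $p-1$ preemptions give the optimal preemptive makespan [McN59], and the loss with fewer is known [BS03]. See also [AAB21] for jobs with deadlines.

In vehicle routing, forbidding transfers costs at most a factor 4 for one vehicle with identical objects [CKR01], and at most a factor 3 in total travel for collaborative drone delivery [ELZ26]. In Dial-a-Ride, one transfer per object costs a polylogarithmic factor, for one vehicle [GHNR07] and for the makespan of a fleet [GNR11]. We know of no earlier bound on the number of transfers needed for a makespan ratio $1+\varepsilon$.

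### 1.2 Our Contribution

We say that a plan *$\varepsilon$-matches* another if its cost is no larger and its makespan is at most $1+\varepsilon$ times larger. Throughout, $0<\varepsilon<1$.

Our first contribution is a lower bound (Proposition I). For each $\varepsilon\le 1/48$, we give one network on a line such that, for all $t=3m$ and $p=2m$, $\varepsilon$-matching the fastest plan takes at least $t\,(\frac1{48\varepsilon}-3)$ central landings. This contradicts the description of non-symmetric instances in [QSD23], and shows that no finite list of additional patterns repairs it. It does not concern symmetric instances.

As a second contribution, we show that the order $1/\varepsilon$ is the right one.

- In every instance with $p\ge2$, every plan is $\varepsilon$-matched with $O(pt/\varepsilon)$ plane changes, independently of the cities (Proposition II).
- With integer flying times, every plan of makespan $M$ is $\varepsilon$-matched with at most $t/\varepsilon+3(n+2)M^6$ changes (Proposition III).

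These two results hold on arbitrary graphs. On metric cliques they also bound the number of landings.

The proofs are self-contained, but several ingredients are classical: the extremal partition identity of [DGS96], the inequalities of the permutahedron [Rad52], the splicing of cycles into an Euler tour, the rounding of a basic solution [LST90], and the zero-one analysis of comparator networks [Knu98].

### 1.3 Outline

Section 2 defines the problem and relates changes to landings. Section 3 proves the lower bound, and Section 4 the two upper bounds. Section 5 draws the consequences for solvers such as ZenoSolver.

## 2 MultiZenoTravel Problems

### 2.1 Instances

An instance consists of the following elements:

- the cities $C_I$, $C_G$ and the central cities $C_1,\dots,C_n$;
- a graph on these cities, with a positive flying time on each edge;
- a cost $c_i\ge0$ for each landing in the central city $C_i$;
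- $p$ planes and $t\ge p$ passengers, all initially in $C_I$.

The first three elements form the *network*. An instance is *general* if the graph is arbitrary. It is a *clique* instance if all pairs except $\{C_I,C_G\}$ are edges and the following holds.

**Assumption** (A$\Delta$): The flying times are the distances of a metric on the cities.

A clique instance is *symmetric* if every central city is equally far from $C_I$ and $C_G$.

A *plan* is a finite set of flights with non-negative departure times, together with a *route* for each plane and an *itinerary* for each passenger. Routes and itineraries are sequences of flights starting from $C_I$. In each of them, a flight leaves from the city where the previous one landed, and no earlier than that landing. Itineraries end in $C_G$. Every flight belongs to exactly one route and at most one itinerary.

The *makespan* is the time of the last landing. Empty flights that end after the last delivery can be deleted, so it makes no difference whether they are counted.

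### 2.2 Changes and Landings

**Definition** (Change): Two consecutive flights $f,f'$ of an itinerary form a *change* if they are not consecutive in a route. The arrival of $f$ is the *drop*, the departure of $f'$ is the *pickup*, and the time between them is the *wait*. The same plane may perform both the drop and the pickup.

Changes cut the itineraries into *rides*, so a plan with $k$ changes has $t+k$ rides. Each route alternates rides and *empty legs*, where an empty leg may contain no flight.

**Property I**: In a clique instance, a plan with $k$ changes can be replaced by a plan with at most $2(t+k)$ central landings, without increasing its makespan or its cost.

**Proof**: Delete the final empty leg of every route. There remain $t+k$ rides and $t+k$ empty legs. We shorten each of them and keep its departure time.

If its two ends coincide, delete its flights. If its ends are $C_I$ and $C_G$, fly through only one of the central cities that it visited. Otherwise, fly directly. By (A$\Delta$), no arrival is delayed. Each ride or leg now has at most one central landing, and this landing was already paid for. $\square$

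**Property II**: In a clique instance, every Pareto-optimal plan has makespan at most $(2\lceil t/p\rceil-1)D$, where $D$ is the longest duration of a trip $C_I\to C_i\to C_G$.

**Proof**: In any plan, at least $t$ flights leave $C_I$ and at least $t$ enter $C_G$. Hence at least $t-p$ leave $C_G$, and there are at least $2t-p$ central landings.

Share the passengers evenly among the planes, and let all planes shuttle through the cheapest central city. This plan has exactly $2t-p$ central landings, so its cost is minimal. It meets the stated bound and dominates every slower plan. $\square$

## 3 Pareto Optimal Plans with Many Landings

The goal of this section is to prove the following lower bound.

**Proposition I**: For every $\varepsilon\le1/48$, there is a clique network with integer flying times and unit costs that has the following property. For all $m\ge1$, with $t=3m$ and $p=2m$, every plan whose makespan is at most $1+\varepsilon$ times the minimum has at least
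$$t\left(\frac1{48\varepsilon}-3\right)$$
changes, and at least that many central landings.

### 3.1 Instances on a Line

Fix an integer $q\ge2$. Place the cities on a line at positions $0=x_0<x_1<\dots<x_{2q+1}=S$, with $C_I$ at $0$ and $C_G$ at $S$. Gap $j$ is the interval $[x_{j-1},x_j]$. It has length $q$ if $j$ is odd and $q+1$ if $j$ is even. Thus $n=2q$ and $S=2q(q+1)$. The flying times are the distances, and we call the direction of $C_G$ east.

**Property III**: For $t=3m$ and $p=2m$, there is a plan of makespan $2S$.

**Proof**: It suffices to treat $m=1$ and run $m$ copies. The first plane handles the odd gaps and the second the even gaps, in increasing order. Each starts with a passenger.

To handle gap $j$, a plane flies to $x_j$, leaves its passenger, flies back empty to $x_{j-1}$, and takes the passenger waiting there. For $j=1$, this is the third passenger. After its last gap, the plane flies to $C_G$.

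We check that no plane has to wait. A plane that has flown a distance $b$ westward is at $x_j$ at time $x_j+2b$. Let $1\le j\le 2q$ and $r=\lfloor (j-1)/2\rfloor<q$. The plane that leaves a passenger at $x_j$ has crossed $r$ gaps westward, and the plane that collects her has crossed at least $r+1$. Since $r(q+1)<(r+1)q$, the drop precedes the pickup.

Each plane flies $q(q+1)=S/2$ westward, and so finishes at time $2S$. $\square$

$$
\begin{array}{ll}
\text{first plane:} & 0\overset{t_1}{\to}2\to0\overset{t_3}{\to}7\to5\overset{t_2}{\to}12\to10\overset{t_1}{\to}12\\[2pt]
\text{second plane:} & 0\overset{t_2}{\to}5\to2\overset{t_1}{\to}10\to7\overset{t_3}{\to}12
\end{array}
$$

*Figure 1: The plan of Property III for $q=2$, of makespan 24. Cities are named by their positions, and labelled flights carry a passenger.*

### 3.2 Counting the Landings

Every distance between cities is close to a multiple of the mean gap, whereas the fair share of work for one plane is halfway between two multiples. A plane can make up the difference only by accumulating many small deviations.

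**Property IV**: For $t=3m$ and $p=2m$, the minimum makespan is $2S$. A plan of makespan at most $2S+\eta$ has at least $p(q-1-2\eta)$ rides, and at least that many central landings.

**Proof**: We run the same argument twice. A *piece* of a route is a ride the first time, and a maximal run of eastward flights the second time.

For a plane $P$, let $r_P$ be its number of pieces, and let $\Phi_P$ be the sum of their eastward displacements. Every passenger is displaced by $S$, so in both cases
$$\sum_P\Phi_P\ \ge\ tS\ =\ p\cdot\tfrac32S .$$

A plane flies for at most $2S+\eta$ and ends at most $S$ east of its start. Its total eastward distance, and hence $\Phi_P$, is therefore at most $\frac32S+\frac\eta2$. It follows that $\eta\ge0$, so the minimum makespan is $2S$. It also follows that
$$\sum_P\left|\Phi_P-\tfrac32S\right|\ \le\ 2\sum_P\max\left(0,\ \Phi_P-\tfrac32S\right)\ \le\ p\eta. \tag{1}$$

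Let $\mu=q+\frac12$. Then $x_j=j\mu$ for even $j$, and $x_j=j\mu-\frac12$ for odd $j$. So the displacement of each piece is within $\frac12$ of $\mu\mathbb Z$, and $\Phi_P$ is within $r_P/2$ of $\mu\mathbb Z$.

On the other hand, $\frac32S=(3q+\frac32)\mu-\frac34$, whose distance to $\mu\mathbb Z$ is at least $\frac\mu2-\frac34=\frac{q-1}2$. Hence
$$r_P\ \ge\ q-1-2\left|\Phi_P-\tfrac32S\right| .$$
Summing over $P$ and using (1) gives $\sum_Pr_P\ge p(q-1-2\eta)$.

This proves the claim about rides. Every eastward run touches a central city, and two runs of the same plane are separated by a westward flight. Distinct runs therefore account for distinct central landings. $\square$

**Proof of Proposition I**: Take $q=\lfloor 1/(16\varepsilon)\rfloor-1\ge2$ and $\eta=2S\varepsilon$. Then $2\eta=8\varepsilon q(q+1)\le q/2$. By Property IV, the numbers of rides and of central landings are both at least
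$$p\left(\frac q2-1\right)\ \ge\ \frac{2t}3\left(\frac1{32\varepsilon}-2\right)=t\left(\frac1{48\varepsilon}-\frac43\right).$$
The number of changes is the number of rides minus $t$. $\square$

The failure of the description in [QSD23] is already visible for $t=3$ and $p=2$. At makespan $2S$, inequality (1) forces each plane to fly $\frac32S$ eastward, to end in $C_G$, and to fly $q(q+1)$ westward. Every gap must be crossed westward at least once, and so it is crossed exactly once.

Since $q$ and $q+1$ are coprime, one plane takes all the short gaps and the other takes all the long ones. Both planes then turn around in every central city, which makes $2n$ landings. For $q\ge3$, this is more than two landings for each of the $2t-p=4$ patterns.

Section 2.3 of [QSD23] rules out passengers who leave $C_I$ in one $C_I$-to-$C_G$ pattern and arrive in another, because each such passenger requires a further one. These requirements can close up in a cycle, as they do for $t_2$ and $t_3$ in Figure 1.

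## 4 Plans with Few Changes

In this section we transform an arbitrary plan into one with few changes. The transformations delete flights, move them in time, and reassign them to other planes or passengers. They never add a flight, so the cost cannot increase.

**Proposition II**: Let $p\ge2$. In a general instance, every plan is $\varepsilon$-matched by a plan with at most $t+8(p-1)t/\varepsilon$ changes. In a clique instance, every plan is $\varepsilon$-matched by a plan with at most $16pt/\varepsilon$ central landings.

We first remove the changes between two different planes whose wait is short. We then deal with passengers who are dropped and picked up by the same plane.

### 4.1 Sliding the Planes

Fix a plan of makespan $M$ and a number $\tau>0$. In this subsection, times may be negative.

**Definition** (Margins): Real numbers $\alpha_P,\beta_P$ are *margins* for the plane $P$ if all its flights take place within $[-\alpha_P,\,M+\beta_P]$.

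We use two operations on a plan with margins.

*Sliding* by $\sigma\in\mathbb R^p$ delays every flight of each plane $P$ by $\sigma_P$, and replaces $(\alpha,\beta)$ by $(\alpha-\sigma,\beta+\sigma)$. The wait of a change from $P$ to $P'$ increases by $\sigma_{P'}-\sigma_P$. The result is a plan as long as all waits remain non-negative.

*Exchanging* applies to a change $(f,f')$ of zero wait between two different planes $P$ and $P'$. Write their routes as $R_1fR_2$ and $R_3f'R_4$. The two planes are in the same city at the same instant, so we may replace these routes by $R_1ff'R_4$ and $R_3R_2$, and swap $\beta_P$ with $\beta_{P'}$. The change disappears. No new change appears, because the two broken successions were not successions of an itinerary.

Sliding two planes until a wait vanishes thus removes a change, but it disturbs the margins. To prevent these disturbances from accumulating, we confine the margins to a convex set. Put
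$$h(j)=\tfrac{\tau}{2}\,j\,(2p-j),$$
and let $\Pi$ be the set of vectors of $\mathbb R^{2p}$ in which any $j$ coordinates have sum at most $h(j)$, for $0\le j\le 2p$. This set is convex, contains $0$, and is invariant under permutations of the coordinates.

**Property V**: If $(\delta,\delta)\in\Pi$ and $|\sigma_P|\le\tau/2$ for all $P$, then $(\delta-\sigma,\delta+\sigma)\in\Pi$.

**Proof**: Choose $j$ coordinates. Let $X$ be the set of planes with both coordinates chosen, and $Y$ the set of planes with exactly one. Put $y=|Y|$, so that $j=2|X|+y$, and write $\delta(X)=\sum_{P\in X}\delta_P$.

Since $(\delta,\delta)\in\Pi$, we have $2\delta(X)\le h(j-y)$ and $2\delta(X\cup Y)\le h(j+y)$. The chosen coordinates therefore have sum at most
$$\delta(X)+\delta(X\cup Y)+\frac{\tau y}2\ \le\ \frac{h(j-y)+h(j+y)}2+\frac{\tau y}2\ =\ h(j)-\frac{\tau(y^2-y)}2\ \le\ h(j).\qquad\square$$

**Property VI**: There is a plan with the same flights, up to timing, whose makespan is at most $M+2(p-1)\tau$ and in which every change between different planes has wait greater than $\tau$.

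**Proof**: Consider all plans with these flights and with margins $(\alpha,\beta)\in\Pi$. The original plan, with zero margins, is one of them. Choose one with the fewest changes.

We claim that if $(\alpha-\sigma,\beta+\sigma)\in\Pi$, then after sliding by $\sigma$ all waits between different planes are positive. Otherwise, slide by $\lambda\sigma$, where $\lambda\in[0,1]$ is the least value at which such a wait vanishes. The result is a plan, and its margins lie in $\Pi$ by convexity. An exchange now removes a change and only permutes the margins. This contradicts minimality.

Apply the claim with $\sigma=(\alpha-\beta)/2$. The new margins are $(\delta,\delta)$ with $\delta=(\alpha+\beta)/2$. They lie in $\Pi$, being the midpoint of $(\alpha,\beta)$ and $(\beta,\alpha)$. The new plan again has the fewest changes, so the claim holds for it too.

In this plan, take a change from $P$ to $P'\ne P$. By Property V and the claim, its wait stays positive when $P$ is delayed by $\tau/2$ and $P'$ is advanced by $\tau/2$. The wait therefore exceeds $\tau$.

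Finally, $2\delta_P\le h(2)=2(p-1)\tau$ for every plane. All flights thus take place within $[-(p-1)\tau,\ M+(p-1)\tau]$, and it remains to move the origin of time. $\square$

### 4.2 Changes Within One Plane

**Property VII**: Suppose that a plan has makespan at most $M'$, and that every change between different planes has wait at least $\tau$. Then there is a plan on a subset of its flights with makespan at most $M'$ and at most $t+2tM'/\tau$ changes.

**Proof**: Cut time into the windows $[i\tau,(i+1)\tau)$. Call a change *short* if its drop and pickup lie in the same window, and *long* otherwise. The waits of one passenger do not overlap, so the number $k_0$ of long changes is at most $tM'/\tau$. By hypothesis, a short change involves only one plane.

Fix a plane and a window in which it has a short change. Consider the part
$$r_0,\ e_1,\ r_1,\ \dots,\ e_\ell,\ r_\ell$$
of its route, where the $r_i$ are rides and the $e_i$ are empty legs. Here $r_0$ ends with the first short drop of the window, and $r_\ell$ begins with the last short pickup. All items other than $r_0$ and $r_\ell$ lie inside the window.

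Each short change of this plane and window links a ride $r_i$ to a ride $r_j$ with $i<j$. *Straightening* it means letting $r_j$ follow $r_i$ and letting $e_{i+1}$ follow $e_j$. Both successions take place in the city of the change.

Straighten all these changes. The items then form one path from $r_0$ to $r_\ell$ and some cycles. Discard the cycles that contain no ride. In what follows, "earliest" refers to the original order.

Consider the earliest item of a remaining cycle. Its predecessor was modified, so it is either a ride $r_j$ that begins with a short pickup or a leg $e_{i+1}$ that follows a short drop. The first case is impossible, since the cycle would contain the earlier ride $r_i$. In the second case, $r_i$ lies on the path, or on a remaining cycle whose earliest item is earlier.

Treat the cycles in the order of their earliest items, and for each one undo the straightening of the change $(r_i,r_j)$ just found. At that point $r_i$ is already on the path, so the cycle is inserted between $r_i$ and $r_j$. We end with a single path from $r_0$ to $r_\ell$, in which every restored change has its drop before its pickup.

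Keep the times of $r_0$ and $r_\ell$, and fly the other items in the new order without idling, starting at the end of $r_0$. They finish no later than the start of $r_\ell$. Every departure and arrival stays in its window, so long changes remain feasible. We can therefore do this for all planes and windows at once.

One short change is restored for each remaining cycle. The earliest *ride* of such a cycle cannot begin with a short pickup, for the same reason as above. It therefore begins an itinerary or follows a long change, and there are only $t+k_0$ such rides in the whole plan. At most $k_0+(t+k_0)$ changes remain. $\square$

**Proof of Proposition II**: Apply Property VI with $\tau=\varepsilon M/(2(p-1))$, and then Property VII with $M'=(1+\varepsilon)M$. The number of changes is at most
$$t+\frac{4(p-1)(1+\varepsilon)t}{\varepsilon}\ \le\ t+\frac{8(p-1)t}{\varepsilon}.$$
In a clique instance, Property I then gives at most $4t+16(p-1)t/\varepsilon\le16pt/\varepsilon$ central landings. $\square$

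### 4.3 Large Fleets

We now replace the factor $p$ by an additive term that does not depend on $t$ or $p$.

**Proposition III**: In a general instance with integer flying times, every plan of makespan $M$ is $\varepsilon$-matched by a plan with at most $t/\varepsilon+3(n+2)M^6$ changes.

The idea is to spread the departures of the planes evenly over a short period. Most drops then coincide with a pickup in the same city, and the passenger can stay on board. The spreading cannot be exact, so the main work is to repair the resulting conflicts without losing more time.

**Proof**: We proceed in five steps.

*Step 1: preparation.* Round all departure times down. This preserves feasibility, so we may assume that all times, including $M$, are integers.

If a plane performs a drop and a pickup at the same instant, swap the remaining itineraries of the two passengers. This reduces the number of changes, so we may assume that it never happens.

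Cut the interval $[0,M]$ of each plane at its drops and pickups. This gives *segments* of duration at least $1$. Each plane has at most $M$ drops and pickups in total.

The *class* of a change is the triple formed by its city, its drop time $a$ and its pickup time $b$. We write $w=b-a$. Since $1\le a\le b\le M-1$, there are $\Gamma\le(n+2)M^2/2$ classes. Passengers are identical, so the drops and pickups of a class may be paired in any way. Put
$$Q=\lfloor\varepsilon M\rfloor+1\le M,\qquad N=\tfrac12(n+2)M^4 .$$

*Step 2: choosing offsets.* We give each plane an *offset* in $\{0,\dots,Q-1\}$. Consider variables $y_{P,j}\ge0$ with $\sum_jy_{P,j}=1$ for each plane $P$. For each class and each offset $j$, require
$$\sum_{P\text{ drops in the class}}y_{P,j}\ =\sum_{P\text{ picks up in the class}}y_{P,\,(j-w)\bmod Q}. \tag{2}$$
Minimize the sum, over all drops, of $\sum_{j<w}y_{P,j}$, where $P$ is the dropping plane.

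The point $y\equiv1/Q$ is feasible. The waits sum to at most $tM$, so its value is at most $tM/Q\le t/\varepsilon$. An optimal vertex has at most $p+\Gamma Q$ non-zero variables, so at most $\Gamma Q$ planes are split between several offsets. Give these planes arbitrary offsets. This affects at most $\Gamma QM\le N$ drops and pickups.

Each affected drop or pickup raises the objective by at most $1$. It also raises by at most $1$ the total excess of the left sides of (2) over the right sides. We can therefore pair drops with pickups inside each class, forming *junctions*, so that:

- in all junctions but at most $N$, which we call *bad*, a drop of offset $j$ is paired with a pickup of offset $j'=(j-w)\bmod Q$;
- at most $t/\varepsilon+N$ drops have an offset $j<w$.

Let $\theta^0$ be the timing that delays every segment by the offset of its plane. At a junction that is not bad, the wait under $\theta^0$ is $w+j'-j$. This is a multiple of $Q$ greater than $-Q$, so it is non-negative. It is zero when $j\ge w$.

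*Step 3: repairing the timing.* At a junction, let $s_1$ and $s_3$ be the segments before and after the drop. Let $s_2$ and $s_4$ be the segments before and after the pickup. We seek a timing $\theta$ that delays each segment by an integer in $[0,Q-1]$, agrees with $\theta^0$ on the first segment of each plane, and satisfies at every junction
$$\operatorname{start}(s_3)=\min\big(\operatorname{end}(s_1),\operatorname{end}(s_2)\big),\qquad \operatorname{start}(s_4)=\max\big(\operatorname{end}(s_1),\operatorname{end}(s_2)\big). \tag{3}$$

If all delays lie in $[0,Q-1]$, then, because $a\le b$, the minimum in (3) lies in $[a,a+Q-1]$ and the maximum lies in $[b,b+Q-1]$. So (3) defines a monotone map from the finite box of allowed delays into itself. Iterating this map from the least element of the box gives a fixed point $\theta$.

This timing defines a plan. If $\operatorname{end}(s_1)<\operatorname{end}(s_2)$, let $s_3$ follow $s_1$ and let $s_4$ follow $s_2$. Otherwise, let $s_4$ follow $s_1$ and let $s_3$ follow $s_2$, in which case the passenger stays on board.

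Each segment starts exactly when its predecessor ends, and durations are positive, so no cycle forms. We obtain $p$ routes that cover all segments. Every itinerary is feasible, since $\operatorname{start}(s_4)\ge\operatorname{end}(s_1)$. The makespan is at most $M+Q-1\le(1+\varepsilon)M$.

*Step 4: the repair is small.* The timing $\theta^0$ satisfies (3) at every junction that is not bad. For an integer $T\ge0$, let $u(T)$ be the number of segments that have started by time $T$ in exactly one of the timings $\theta$ and $\theta^0$. Define $v(T)$ in the same way with "ended" in place of "started".

Under (3), $s_3$ has started by time $T$ exactly when $s_1$ *or* $s_2$ has ended, and $s_4$ has started exactly when *both* have ended. The map from a pair of bits to their OR and their AND does not increase Hamming distance. Summing over the junctions gives
$$u(T)\le v(T)+2N .$$

Let $U(T)=\sum_{T'=0}^{T}u(T')$, with $U(-1)=0$. Every segment lasts at least one unit, so $\sum_{T'=0}^{T}v(T')\le U(T-1)$. Hence
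$$U(T)\le U(T-1)+2N(T+1),\qquad\text{and so}\qquad U(T)\le N(T+1)(T+2).$$
All segments start by time $M+Q-2$. The two timings therefore differ on at most $N(M+Q)^2\le4NM^2$ segments.

*Step 5: counting.* A junction yields a change only if $\operatorname{end}(s_1)<\operatorname{end}(s_2)$ under $\theta$. In that case, it is bad, or its drop has an offset $j<w$, or the two timings differ on $s_1$ or $s_2$. Each segment ends at no more than one junction. The number of changes is thus at most
$$N+\left(\frac t\varepsilon+N\right)+4NM^2\ \le\ \frac t\varepsilon+3(n+2)M^6 .\qquad\square$$

## 5 Consequences for ZenoSolver

Let $L(t,p,\varepsilon)$ be the least integer such that, in every clique instance with $t$ passengers and $p$ planes, every Pareto-optimal plan is $\varepsilon$-matched by a plan with at most $L(t,p,\varepsilon)$ central landings.

**Corollary I** (Fixed fleet): For $t=3m$, $p=2m$ and $\varepsilon\le1/48$,
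$$t\left(\frac1{48\varepsilon}-3\right)\ \le\ L(t,p,\varepsilon)\ \le\ \frac{16pt}{\varepsilon}.$$
In particular, $L(3m,2m,\varepsilon)=\Theta(1/\varepsilon)$ as $\varepsilon\to0$, for each fixed $m$.

**Proof**: In the instances of Proposition I, a cheapest plan of minimum makespan is Pareto-optimal. This gives the lower bound. The upper bound is Proposition II. $\square$

**Corollary II** (Fixed network): Fix a clique network with integer flying times and an upper bound on $t/p$. Every Pareto-optimal plan is $\varepsilon$-matched by a plan with at most $t/\varepsilon+O(1)$ changes, and by a plan with at most $2t+2t/\varepsilon+O(1)$ central landings. The additive constants depend only on the network and on the bound on $t/p$. For $t/p=3/2$ and small $\varepsilon$, both bounds are optimal over such networks up to an absolute constant factor.

**Proof**: Property II bounds the makespan by a constant. Apply Proposition III and then Property I. Optimality follows from Proposition I, whose network does not depend on $m$. $\square$

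These bounds show how far the enumeration of [QSD23] can be extended. Suppose that a solver returns only plans with at most $L$ central landings, and that $t/p=3/2$. For every
$$\varepsilon<\frac{t}{48(L+3t)},$$
there is an instance on which it fails to $\varepsilon$-match a Pareto-optimal plan. This applies to ZenoSolver with $L=2(2t-p)$.

Conversely, fix $t$, $p\ge2$ and $\varepsilon$, and let $L=\lfloor16pt/\varepsilon\rfloor$. In a clique instance every flight has a central endpoint, so a plan with at most $L$ central landings has at most $2L$ flights. There are $O(n^L)$ choices of routes and itineraries for such plans. A longest-path computation gives the earliest timing of each, when one exists. This enumeration takes polynomial time and $\varepsilon$-matches every point of the front.

## 6 Conclusion and Perspectives

In this article, we showed that the Pareto fronts of non-symmetric MultiZenoTravel instances cannot be described by plans whose length depends only on $t$ and $p$. Short plans do approach the front, at no extra cost. With three passengers for every two planes, the worst case is $\Theta(1/\varepsilon)$ landings per passenger, both for a fixed fleet and for large fleets on a fixed network with integer flying times.

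We did not obtain a tight bound when the fleet and the network grow together. There, Corollary I leaves a gap of order $p$, which comes from the width of the set $\Pi$. Future work could decide whether $O(t/\varepsilon)$ changes suffice in every instance, and determine the exact dependence on $t$ when passengers far outnumber planes.
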